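\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{The Sharp Exchange Rate Between Weight Precision and Size\\
for Ternary and Pruned Random Binary ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network (NN) with multi-bit weights can be reproduced by a larger NN with weights in $\{-1,0,+1\}$, and even by pruning an NN with random weights in $\{-1,+1\}$. How much larger it must be has not been determined. For random binary NNs, the best known construction exceeds the counting bound by a polylogarithmic factor. In this paper, we solve this problem for fully connected ReLU NNs and exact representation. As the width of the target and its number $b$ of bits per weight grow, $(1+o(1))b/\log_2 3$ ternary weights per target weight are necessary and sufficient, where zero weights are counted. For pruning a random binary NN, the threshold is $(1+o(1))b$. Thus neither conversion increases the storage to first order. We also determine the trade-off between width and depth. For targets of width $d$ and depth $\ell$, and any width $n$ between a constant multiple of $d$ and $d2^b$, the optimal depth in both models is of order $\ell\,(bd^2/n^2+(b+\log d)/\log n)$. For real-valued targets, the construction attains the known lower bound for strong lottery tickets on linear maps, including its leading constant.
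\end{abstract}

\section{Introduction}

The memory occupied by a neural network (NN) is the number of its weights times the number of bits per weight. A fixed memory budget can therefore be spent on a few precise weights or on many coarse ones. Two very coarse choices work well in experiments. One is to train weights in $\{-1,0,+1\}$ \citep{ma}. The other is to draw signs at random and learn only which of them to delete, so that each weight holds one learned bit \citep{ramanujan}.

This raises a question about expressivity: how large must such a coarse NN be in order to reproduce every NN with $b$-bit weights? Counting suggests that a $b$-bit weight costs at least $b/\log_23$ ternary weights, or $b$ prunable signs. There are reasons to expect a higher price. Large coefficients must be built up over many layers, and every signal that waits in the meantime occupies a full row and column of each weight matrix. In the random model, moreover, half of the edges have the wrong sign for any given purpose.

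The question has mostly been studied in the literature on strong lottery tickets. \citet{malach} proved that pruning a polynomially larger random NN approximates any bounded target, and \citet{pensia} reduced the overhead to a logarithmic factor for continuous random weights. For random signs, \citet{diffenderfer} obtained a polynomial overhead and \citet{sreenivasan} a polylogarithmic one. \citet{kumar25} asked for the overhead that quantized lottery tickets require, and pointed out the gap between these results and the counting bound. They matched that bound up to a constant factor, but with random weights that themselves have many bits.

The main contribution of this paper is to show that the counting bound is attained, with leading constant one, both by ternary NNs and by pruned random binary NNs (Theorem~\ref{thm:size}). We also determine, up to a constant factor, the depth that both models need at a given width (Theorem~\ref{thm:depth}). The simulations are exact on the whole input space, and the lower bounds hold for targets of every depth. A consequence for real-valued targets is given in Corollary~\ref{cor:real}. The results have two main limitations. The constant one is reached only as the target width and precision both grow, and the convergence we prove is slow. In addition, only weights are quantized; activations are computed exactly.

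Section~2 defines the models. Section~3 describes the known bounds. Section~4 gives the constructions and the theorems, and Section~5 lists the remaining questions. Two lemmas are proved in the Appendix.

\section{Preliminaries}

Logarithms are to base $2$ unless indicated. The letters $C$ and $c$, when not otherwise defined, denote large and small positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute. We write $\one$ for the all-ones vector and $\sigma(z)=\max\{0,z\}$, applied coordinatewise.

\begin{definition}[Neural networks]
An architecture is a sequence $(n_0,\dots,n_L)$ of positive integers. An NN with this architecture consists of matrices $W_i\in\R^{n_i\times n_{i-1}}$ and computes
\begin{align}
F(x)=W_L\,\sigma\bigl(W_{L-1}\cdots\sigma(W_1x)\bigr),\qquad x\in\R^{n_0}.
\end{align}
Its depth is $L$, its width is $\max_in_i$, and its size is $\sum_{i=1}^Ln_in_{i-1}$. The target class $\cF(d,\ell,M)$ consists of the functions computed by NNs of depth $\ell$ with all $n_i=d$ and with integer weights in $[-M,M]$.
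\end{definition}

The size counts every matrix entry, including zeros. A target has $\ell d^2$ weights of $b=\log(2M+1)$ bits each.

Fixed-point NNs with biases fit into this class. Suppose that the weights $W$ and biases $w$ of each layer become integers in $[-M,M]$ after multiplication by an integer $Q\in[1,M]$. Append the constant $1$ to the input and use the matrices $Q\left(\begin{smallmatrix}W&w\\0&1\end{smallmatrix}\right)$. This adds one to the width and multiplies the output by the known factor $Q^\ell$.

\begin{definition}[Ternary NNs]
A vector, matrix or NN is ternary if its entries or weights lie in $\{-1,0,1\}$. Let $S^*(d,\ell,M)$ be the least $S$ such that every member of $\cF(d,\ell,M)$ is computed by a ternary NN of size at most $S$. Let $L^*(d,\ell,M;n)$ be the least $L$ such that every member is computed by a ternary NN of width at most $n$ and depth at most $L$.
\end{definition}

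\begin{definition}[Pruned binary NNs]
An NN is binary if its weights lie in $\{-1,1\}$. In a random binary NN they are independent and uniform. A pruning of an NN replaces some of its weights by zero. A binary NN is universal for a class of functions if each function in the class is computed by one of its prunings.
\end{definition}

\begin{example}[A single weight]
We have $3x=\sum_{i=1}^3(\sigma(x)-\sigma(-x))$. Hence $x\mapsto3x$ is computed by a ternary NN with architecture $(1,6,1)$, whose size is $12$.
\end{example}

\section{Previous Studies}

\citet{nakahara} write a bounded integer layer as two ternary layers, of which the first copies each input $M$ times and the second adds copies. This gives width $O(dM)$ and depth $2\ell$. Binary expansion reduces the dependence on $M$, and also works for random signs.

\begin{proposition}[{\citealp[Theorem 2]{sreenivasan}}]\label{prop:previous}
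A random binary NN of depth $\Theta(\ell\log M)$ and width
$\Theta\bigl(d\log M\cdot\log(d\ell\log^2(M)/\beta)\bigr)$
is universal for $\cF(d,\ell,M)$ with probability at least $1-\beta$, where a ReLU is applied to the outputs of both NNs.
\end{proposition}

The size of this NN is at least of order $\ell d^2\log^3M\log^2(d\ell)$. To our knowledge, it is the best previous bound for random binary NNs. The known lower bound concerns a single linear layer and equals $d^2\log(2M+1)$ \citep{kumar25}.

More is known for richer random weights. With weights of $\Omega(\log M)$ bits, depth $2\ell$ and width $O(d\log M)$ suffice, with a failure probability that grows with the number of target weights \citep{kumar25,kumar26}. With continuous weights, depth $2\ell$ and width $O(d\log(d\ell/\varepsilon))$ suffice to approximate, within $\varepsilon$, all targets whose matrices have operator norm at most one; and size $\Omega(d^2\log(1/\varepsilon))$ is necessary \citep{pensia}. These constructions solve random subset sum problems and do not determine the leading constant.

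For freely chosen dyadic weights, \citet{ou} showed that the precision can be divided by $k$ at the cost of a constant factor in width and a factor $O(k)$ in depth. This loses a constant factor in storage and does not say how much depth a larger width can save. Finally, \citet{pippenger} determined asymptotically the number of edges needed to realize a nonnegative integer matrix by path counts in a graph. There the graph depends on the matrix and absent edges are free, whereas we pay for all entries of each layer.

\section{Main Results}

We begin with the building blocks. Suppose that $W=T_k\cdots T_1$, where $k\ge2$ and the $T_i$ are ternary with all dimensions at most $n$. Then $x\mapsto Wx$ is computed by the ternary NN of depth $k$ and width at most $2n$ with matrices
\begin{align}\label{eq:double}
\begin{pmatrix}T_1\\-T_1\end{pmatrix},\qquad
\begin{pmatrix}T_i&-T_i\\-T_i&T_i\end{pmatrix}\quad(1<i<k),\qquad
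\begin{pmatrix}T_k&-T_k\end{pmatrix}.
\end{align}
Each intermediate signal $z$ is held as $(\sigma(z),\sigma(-z))$, as in \citet{malach} and \citet{nakahara}. To simulate a target, it suffices to simulate its $\ell$ linear maps and join the resulting NNs by ReLUs.

The first lemma multiplies many signals by a large integer without making many copies of each. It combines Sylvester's recursion for Hadamard matrices with the recursion of \citet{huang} for signed hypercubes.

\begin{lemma}[Amplification]\label{lem:amp}
For integers $a\ge0$ and $d\ge1$, the matrix $aI_d$ is a product of two ternary matrices with inner dimension at most $d+a^2$.
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Define ternary matrices by
\begin{align}
G_1=(1),\qquad
G_{2a}=\begin{pmatrix}G_a&G_a\\G_a&-G_a\end{pmatrix},\qquad
G_{2a+1}=\begin{pmatrix}G_{2a}&I\\I&-G_{2a}\end{pmatrix}.
\end{align}
By induction, $G_a^2=aI$ and the order of $G_a$ is at most $a^2$. Let $G$ be block diagonal with just enough copies of $G_a$ to have order at least $d$. The product of its first $d$ rows with its first $d$ columns is $aI_d$.
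\end{proof}

A layer with $h$ scaled copies of each input and $h$ scaled copies of each output holds $h^2$ digits of every weight. Horner's rule then gives the following.

\begin{lemma}[Ternary factorization]\label{lem:horner}
Let $h\ge1$ be an integer and $R=\lceil\log(M+1)/h^2\rceil$. Every $d\times d$ integer matrix $W$ with entries in $[-M,M]$ is a product of $5R$ ternary matrices whose dimensions do not depend on $W$ and are at most $(h+2)(d+4^{h^2})$.
\end{lemma}

\begin{proof}
Signed binary expansion gives $W=\sum_{\tau<Rh^2}2^\tau T_\tau$ with ternary $T_\tau$. Start from $y=0$, and for $\rho=R-1,\dots,0$ apply
\begin{align}
(x,y)\mapsto\Bigl(x,\;2^{h^2}y+\sum_{u=0}^{h-1}2^{uh}z_u\Bigr),\qquad
z_u=\sum_{v=0}^{h-1}T_{\rho h^2+uh+v}\,(2^vx).
\end{align}
At the end $y=Wx$. Each of these maps takes five factors. By Lemma~\ref{lem:amp}, two factors produce all $2^vx$ and $2^{h^2}y$. The third produces the $z_u$ while carrying $x$ and $2^{h^2}y$. Two more multiply $z_u$ by $2^{uh}$. The last of them also forms the sum, and remains ternary because the summands use disjoint inputs.
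\end{proof}

This construction loses a constant factor in size, because the layers that prepare and collect the copies are as large as the layer that stores the digits. The next lemma removes the loss: it produces about $r\log r$ useful multipliers from only $r$ numbers. It is a $q$-adic version of the coin-weighing construction of \citet{lindstrom}. We say that an integer has valuation $v$ if it is divisible by $q^v$ but not by $q^{v+1}$.

\begin{lemma}[Many valuations from few numbers]\label{lem:val}
Let $q\in\{2,3\}$, $k\ge1$ and $r=2^k$. There are an integer $m\in[kr/4,kr/2]$, a ternary $m\times r$ matrix $E$, and a nonnegative vector $g\in\Z^r$ such that $Eg=(a_0,\dots,a_{m-1})$, where $a_v$ is positive and has valuation $v$. All entries of $g$ and $Eg$ are at most $r^2q^m$.
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,k\}$, let $\mu_I$ be the number of integers $j\ge0$ with $q^j\le2^{|I|-1}$. Then $|I|/2\le\mu_I\le|I|$, so $m=\sum_I\mu_I$ lies in the stated range. List the subsets in order of non-increasing cardinality, and let $\nu_I$ be the sum of $\mu$ over the sets listed before $I$. The numbers $\nu_I+j$ with $0\le j<\mu_I$ run through $0,\dots,m-1$. Also, $J\subsetneq I$ implies $\nu_J\ge\nu_I+\mu_I$.

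Index $g$ by subsets and put $g_X=\sum_{I\supseteq X}(-1)^{|I\setminus X|}q^{\nu_I}$. Then $|g_X|\le rq^m$, and M\"obius inversion gives $\sum_{X\supseteq I}g_X=q^{\nu_I}$. For $Y\subseteq I$, inclusion--exclusion yields
\begin{align}
\sum_{X:\,X\cap I=Y}g_X=\sum_{Y\subseteq J\subseteq I}(-1)^{|J\setminus Y|}q^{\nu_J}
\equiv(-1)^{|I\setminus Y|}q^{\nu_I}\pmod{q^{\nu_I+\mu_I}}.
\end{align}
For $v=\nu_I+j$, choose $q^j$ of the $2^{|I|-1}$ sets $Y\subseteq I$ with $|I\setminus Y|$ even. Let row $v$ of $E$ be the indicator of those $X$ for which $X\cap I$ is a chosen set. Then $(Eg)_v\equiv q^v\pmod{q^{v+1}}$. Finally, move the signs of $g$ into the columns of $E$, and negate each row whose value is negative.
\end{proof}

The next lemma transfers ternary constructions to random signs. Copying each input until every weight finds an edge of the right sign would cost a factor $\log n$ in width. Instead we make a constant number of copies and treat the weights that fail as erasures in a code. The proof is in Appendix~\ref{app:random}.

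\begin{lemma}[Ternary layers inside random binary NNs]\label{lem:random}
There is an absolute integer $C_0$ such that the following holds for $n\ge C_0$ and $n',n''\le n$. With probability at least $1-e^{-\sqrt n}$, a random binary NN with architecture $(n',C_0n,C_0n,C_0n,n'')$ is universal for the maps $x\mapsto Tx$ with $T\in\{-1,0,1\}^{n''\times n'}$.
\end{lemma}

For the lower bounds we must count functions, since different weights can give the same function. The proof of the last lemma is in Appendix~\ref{app:count}.

\begin{lemma}[The number of target functions]\label{lem:count}
For $d\ge C$, $M\ge2$ and $\ell\ge1$, the class $\cF(d,\ell,M)$ contains at least
$M^{(1-C\log(d)/d)\,\ell d^2}$
pairwise non-proportional functions with the following property: every NN that computes a nonzero multiple of one of them has all $n_i\ge d-4$.
\end{lemma}

We can now state the first main result. Its proof stores almost all digits in layers with about $md$ inputs and $pd$ outputs, and feeds each of them from a layer of width about $rd$. Choosing $r\ll p\ll m$ makes all other layers negligible.

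\begin{theorem}[The exchange rate between precision and size]\label{thm:size}
Let $\ell\ge1$, $\min\{d,M\}\ge C$ and $\delta=(\log\log\min\{d,M\})^{-1/2}$.
\begin{itemize}
\item[(a)] We have
\begin{align}
(1-C\delta)\,\ell d^2\log_3M\;\le\;S^*(d,\ell,M)\;\le\;(1+C\delta)\,\ell d^2\log_3M,
\end{align}
and one architecture attains the upper bound for all targets.
\item[(b)] There is an architecture of size at most $(1+C\delta)\ell d^2\log_2M$ on which a random binary NN is universal for $\cF(d,\ell,M)$ with probability at least $1-C\ell e^{-\sqrt d}\log M$. No binary NN of size less than $(1-C\delta)\ell d^2\log_2M$ is universal for this class.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} A binary NN of size $S$ has $2^S$ prunings, so the lower bound in (b) follows from Lemma~\ref{lem:count}. An architecture with $n_0=d$, all $n_i\ge d-4$ and size at most $S$ satisfies $n_1+\dots+n_L\le S/(d-4)$. There are at most $2^{S/(d-4)}$ such architectures, and each carries at most $3^S$ ternary NNs. Lemma~\ref{lem:count} now gives the lower bound in (a).

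\emph{Parameters.} For the upper bounds, take $q=3$ in (a) and $q=2$ in (b). We simulate one map $x\mapsto Wx$ with size $(1+O(\delta))d^2\log_qM$. Put
\begin{align}
k=\bigl\lfloor\tfrac13\log\log\min\{d,M\}\bigr\rfloor,\qquad r=2^k,\qquad p=\lceil r\sqrt k\rceil.
\end{align}
We may assume $k\ge8$. Take $m,E,g,a_v$ from Lemma~\ref{lem:val}, and let $A=\sum_va_v$. Since $k^{5/2}\le2^k$,
\begin{align}\label{eq:mp}
mp\le k^{3/2}4^k\le8^k/k\le\log(\min\{d,M\})/k.
\end{align}
As $r\le m$, we have $A\le m^33^m$, and
\begin{align}\label{eq:small}
\max\bigl\{A,\;\max_ig_i,\;q^{mp},\;m2^r\bigr\}\le4^{mp}\le d^{1/4}.
\end{align}
Hence all multiplications below have inner dimension at most $2d$ in Lemma~\ref{lem:amp}.

\emph{Reduction to nonnegative inputs.} Let $s=\sum_j\sigma(-x_j)$ and $J=\lfloor\log d\rfloor$. Three ternary ReLU layers of width $O(d)$ compute
\begin{align}\label{eq:shift}
x\mapsto(\sigma(x),\sigma(-x))\mapsto(x+s\one,\,s\one)\mapsto\tilde x=(x+s\one,\,s,2s,\dots,2^Js),
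\end{align}
and $\tilde x\ge0$. Each entry of $-W\one$ has absolute value at most $dM\le(2^{J+1}-1)M$, so it can be written as $\sum_{j=0}^J2^jw_j$ with integers $|w_j|\le M$. Thus $Wx=\tilde W\tilde x$ for an integer matrix $\tilde W$ with entries in $[-M,M]$. We pad it with zero rows to a square matrix of order $d+J+1$. This changes $d^2$ by a factor $1+O(\delta)$ and preserves \eqref{eq:small}. We rename $\tilde x$, $\tilde W$ and the new order as $x$, $W$ and $d$, so that $x\ge0$ from now on.

\emph{Digits.} Let $R=\lceil\log_q(M)/(mp)\rceil$ and $N=Rmp$. Write each $\tau\in\{0,\dots,N-1\}$ as $\tau=\rho mp+um+v$ with $0\le u<p$ and $0\le v<m$, and set $c_\tau=q^{\rho mp+um}a_v$. Then $c_\tau$ has valuation $\tau$ and is at most $Aq^\tau$.

Suppose that for each $(\tau,i,j)$ we are given a complete residue system $\Sigma_{\tau ij}\subseteq\{-1,0,1\}$ modulo $q$. Since $q$ is prime, we can choose matrices $D_0,D_1,\dots$ in turn, with $(D_\tau)_{ij}\in\Sigma_{\tau ij}$, so that $W-\sum_{\tau'\le\tau}c_{\tau'}D_{\tau'}$ is divisible by $q^{\tau+1}$. This gives an integer matrix $W'$ with
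\begin{align}\label{eq:digits}
W=q^NW'+\sum_{\tau<N}c_\tau D_\tau,\qquad |W'_{ij}|\le Mq^{-N}+A\sum_{\tau<N}q^{\tau-N}\le1+A.
\end{align}
In (a), all the digit sets are $\{-1,0,1\}$.

\emph{Layers.} The NN maintains the state $(x,\sigma(y),\sigma(-y))$. It first sets $y=W'x$, using Lemma~\ref{lem:horner} with $h=1$ and \eqref{eq:double}. This takes $O(\log(A+2))=O(m)$ layers of width $O(d)$. Define
\begin{align}
\theta=A\sum_jx_j,\qquad \xi=(x,\sigma(y),\sigma(-y),\theta\one)\in\R^{4d}.
\end{align}
For $\rho=R-1,\dots,0$, the NN performs the following round.
\begin{itemize}
\item \textbf{Preparation.} Compute $(g_1x,\dots,g_rx,\xi)$. Lemma~\ref{lem:amp} gives the $g_ix$ and $Ax$, and an all-ones matrix maps $Ax$ to $\theta\one$. By \eqref{eq:double}, this takes $O(1)$ layers of width $O(rd)$. The last of them has $(r+4)d$ neurons.
\item \textbf{Expansion.} One layer with $(m+5)d$ neurons computes $(a_0x,\dots,a_{m-1}x,\xi)$ by $a_vx_j=\sum_iE_{vi}(g_ix_j)$.
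\item \textbf{Storage.} One layer with $(p+5)d$ neurons computes $(z_0+\theta\one,\dots,z_{p-1}+\theta\one,\xi)$, where
\begin{align}
z_u=\sum_{v=0}^{m-1}D_{\rho mp+um+v}\,(a_vx).
\end{align}
\item \textbf{Collection.} Subtract $\theta\one$, and compute the state with $y$ replaced by $q^{mp}y+\sum_uq^{um}z_u$. By Lemma~\ref{lem:amp} and \eqref{eq:double}, this takes $O(1)$ layers of width $O(pd)$.
\end{itemize}
The expansion and storage layers each leave $d$ neurons unused. Since $x\ge0$, we have $\|z_u\|_\infty\le\theta$. Thus the outputs of the first three stages are nonnegative, and the ReLUs do not change them. By \eqref{eq:digits}, $y=Wx$ after the last round. A final layer outputs $\sigma(y)-\sigma(-y)$. All weights are ternary.

\emph{Size.} Both $r/p$ and $p/m$ are $O(k^{-1/2})=O(\delta)$. One round therefore has size
\begin{align}\label{eq:round}
\bigl((m+5)(p+5)+(r+4)(m+5)+O(p^2)\bigr)d^2=(1+O(\delta))\,mpd^2.
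\end{align}
The layers outside the rounds have total size $O(md^2)$. By \eqref{eq:mp}, $N\le(1+O(1/k))\log_qM$ and $m\le\log(M)/k$. The total is $(1+O(\delta))d^2\log_qM$, which proves (a).

\emph{Random signs.} Call a layer ordinary if it is neither an expansion nor a storage layer. Replace each ordinary layer by the four random layers of Lemma~\ref{lem:random}, taking for $n$ the maximum of $d$ and the two dimensions of the layer. Each ordinary layer was already charged $O(n^2)$, so the size estimate is unchanged. The event in Lemma~\ref{lem:random} covers all ternary matrices at once. An ordinary layer may therefore depend on $W$ and on the signs elsewhere. Each expansion or storage layer remains a single random layer, and we assign its neurons as follows.

In an expansion layer, group the required rows by the inputs they read. For each $j$, the $m$ rows that compute the $a_vx_j$ form a group, and each coordinate of $\xi$ forms its own group. Different groups read disjoint inputs. Treat the groups in turn. At each turn, at least $d$ neurons are free, and the signs on the edges leaving the inputs of the current group have not been inspected. Give each row of the group its own pool of $\lfloor d/m\rfloor$ free neurons. A neuron can be pruned to the row if its signs agree with the at most $r$ nonzero entries of that row. By \eqref{eq:small}, the probability that the pool contains no such neuron is at most
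\begin{align}
\exp\bigl(-2^{-r}\lfloor d/m\rfloor\bigr)\le\exp(-d^{3/4}/2).
\end{align}
Assign one such neuron to the row and leave the rest of the pool free.

In a storage layer, reserve the first $pd$ neurons for the coordinates of the $z_u+\theta\one$. Each needs one positive edge from the $d$ neurons holding $\theta$, and lacks it with probability $2^{-d}$. Assign the $4d$ coordinates of $\xi$ in turn to the other $5d$ neurons, each along a positive edge. Every step fails with probability at most $2^{-d}$.

None of these assignments depends on $W$. For $\tau=\rho mp+um+v$, let $s_{\tau ij}$ be the sign of the edge from the neuron holding $a_vx_j$ to the neuron reserved for $(z_u)_i+\theta$ in round $\rho$. Whichever value it has, $\Sigma_{\tau ij}=\{0,s_{\tau ij}\}$ is a complete residue system modulo $2$. With these sets in \eqref{eq:digits}, each digit is obtained by keeping or deleting its edge. All edges not mentioned are deleted.

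There are $O(R+m)=O(\log M)$ layers per target layer, and each fails with probability at most $e^{-\sqrt d}$. A union bound proves (b).
\end{proof}

\begin{remark}
The ternary weights in (a), and the pruning mask in (b), occupy $(1+O(\delta))\ell d^2b$ bits, asymptotically the same as the target. Compared with Proposition~\ref{prop:previous}, the size is smaller by a factor of order at least $\log^2M\log^2(d\ell)$. Given the auxiliary matrices $H_t$ of Appendix~\ref{app:random}, which depend only on the dimensions, the masks are found by greedy steps in polynomial time.
\end{remark}

The second main result describes how much depth can be saved by widening the NN.

\begin{theorem}[The trade-off between width and depth]\label{thm:depth}
Let $\ell\ge1$, $d\ge C$, $M\ge2$ and $Cd\le n\le(dM)^2$, and put
\begin{align}
\Lambda=\ell\left(\frac{d^2\log M}{n^2}+\frac{\log(dM)}{\log n}\right).
\end{align}
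Then $c\Lambda\le L^*(d,\ell,M;n)\le C\Lambda$. Moreover, there is an architecture of width at most $n$ and depth at most $C\Lambda$ on which a random binary NN is universal for $\cF(d,\ell,M)$ with probability at least $1-C\Lambda e^{-\sqrt d}$. No binary NN of width at most $n$ and depth less than $c\Lambda$ is universal for this class.
\end{theorem}

\begin{proof}
Let $h$ be the largest integer with $2(h+2)(d+4^{h^2})\le n$. For $n\ge30d$ we have $h\ge1$. By maximality, either $(h+3)d>n/4$ or $(h+3)4^{(h+1)^2}>n/4$. Hence $h^2\ge c\min\{n^2/d^2,\log n\}$. Lemma~\ref{lem:horner} and \eqref{eq:double} give one ternary architecture for all targets, of width at most $n$ and depth at most
\begin{align}\label{eq:upper}
C\ell\left(1+\frac{d^2\log M}{n^2}+\frac{\log M}{\log n}\right).
\end{align}
This is $O(\Lambda)$ because $\log n\le2\log(dM)$. For random signs, apply this construction with $\lfloor n/C_0\rfloor$ in place of $n$, and then apply Lemma~\ref{lem:random} to each layer.

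Prunings of binary NNs are ternary, so it remains to bound $L=L^*(d,\ell,M;n)$ from below. An NN of width at most $n$ and depth at most $L$ has size at most $n^2L$. The counting argument in the proof of Theorem~\ref{thm:size} is valid for all $M\ge2$, and gives $n^2L\ge c\ell d^2\log M$.

Next, consider the target whose matrices are all block diagonal, with a block of order $d-1$ filled with $M$ and a block $(1)$. At $x=\one$, the ratio of its first output to its last is $((d-1)M)^\ell$. At the same input, the outputs of the ternary NN are integers of absolute value at most $n^L$. Hence $L\log n\ge\ell\log((d-1)M)$. The two bounds together give $L\ge c\Lambda$.
\end{proof}

\begin{remark}
At width $Cd$, the optimal depth is $\Theta(\ell\log M)$, so both logarithmic factors in the width of Proposition~\ref{prop:previous} can be removed at the same order of depth. Depth $O(\ell)$ is attained at width $O(d\sqrt{\log M})$ whenever $M\le d^{O(1)}$. Beyond width about $d\sqrt{\log d}$, the second term of $\Lambda$ dominates, and further width helps only logarithmically.
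\end{remark}

\begin{remark}
In practice, each ternary layer carries a positive real scale factor. Such factors only multiply the computed function by a constant. Our lower bounds use non-proportional functions and ratios of outputs, so they remain valid when scale factors are free. The upper bounds use none.
\end{remark}

Finally, we treat real weights. Rounding them directly would cost an additional $O(\log d)$ bits each. We avoid this by quantizing in a Kashin representation, following \citet{lyubarskii}. Below, $\|\cdot\|$ is the Euclidean norm or the operator norm.

\begin{corollary}[Real-valued targets]\label{cor:real}
For every $\eta\in(0,1)$ there is $K$ such that the following holds whenever $0<\varepsilon\le1$ and $\min\{d,\ell/\varepsilon\}\ge K$. There are $\gamma>0$ and an architecture of size at most $(1+\eta)\ell d^2\log_2(\ell/\varepsilon)$ on which a random binary NN has the following property with probability at least $1-C\ell e^{-\sqrt d}\log(\ell/\varepsilon)$. For every NN $F$ with $\ell$ real $d\times d$ matrices of norm at most one, some pruning $G$ satisfies
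\begin{align}
\|\gamma G(x)-F(x)\|\le\varepsilon\|x\|\qquad\text{for all }x\in\R^d.
\end{align}
For ternary NNs $G$, size $(1+\eta)\ell d^2\log_3(\ell/\varepsilon)$ suffices.
\end{corollary}

\begin{proof}
Let $d'=\lceil(1+\eta/4)d\rceil$. We use two known facts, each of which holds with probability tending to one as $d\to\infty$. First, a $d'\times d$ matrix with independent centered entries in $[-1,1]$ has norm at most $C\sqrt d$ \citep[Theorem 4.4.5]{vershynin}. Second, a uniformly random $U\in\{-1,1\}^{d'\times d}$ satisfies $\|Ux\|_1\ge c_\eta d\|x\|$ for all $x$, where $c_\eta>0$ depends only on $\eta$ \citep{litvak}. Fix $U$ with both properties.

The convex set $\{U^\top z:\|z\|_\infty\le1\}$ has support function $\|Ux\|_1$, so it contains the ball of radius $c_\eta d$. The rows of a target matrix $W$ have norm at most one. Hence $W=ZU/(c_\eta d)$ for some $Z$ with entries in $[-1,1]$. Independent unbiased rounding of the entries of $MZ$ gives an integer matrix $V$ with entries in $[-M,M]$ and $\|V-MZ\|\le C\sqrt d$. For $M=\lceil C_\eta\ell/\varepsilon\rceil$ with $C_\eta\ge1$ large enough,
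\begin{align}
\left\|\frac{VU}{c_\eta dM}-W\right\|\le\frac{C}{c_\eta M}\le\frac{\varepsilon}{2\ell}.
\end{align}
Making this replacement in every layer changes the output by at most $((1+\varepsilon/(2\ell))^\ell-1)\|x\|\le\varepsilon\|x\|$.

Pad each $V$ to order $d'$ and simulate it as in the proof of Theorem~\ref{thm:size}. Replace the first layer of \eqref{eq:shift} by $x\mapsto(\sigma(Ux),\sigma(-Ux))$, which is still an ordinary ternary layer. Put $\gamma=(c_\eta dM)^{-\ell}$. The size is $(1+o(1))\ell d'^2\log_qM$ as $K\to\infty$, which is within the stated bound for large $K$.
\end{proof}

\begin{remark}
For $\ell=1$, the leading constant is optimal by the volume argument of \citet{pensia}. The matrices approximated by one function $\gamma G$ lie in an operator norm ball of radius $2\varepsilon$. Hence $2^S(2\varepsilon)^{d^2}\ge1$, that is, $S\ge d^2\log_2(1/(2\varepsilon))$. This holds for pruning an NN with arbitrary real weights. For this task, therefore, no initialization improves on random signs to first order. We do not claim that Corollary~\ref{cor:real} is optimal for $\ell>1$.
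\end{remark}

\section{Conclusion and Future Work}

We determined the cost of replacing multi-bit weights by ternary weights or by pruned random signs. For wide targets of high precision, a ternary weight is worth $\log_23$ bits and a prunable sign is worth one bit, even when every zero and every auxiliary layer is counted. At a prescribed width, the required depth is governed by only two constraints: the NN must store the digits of the target, and it must reach the dynamic range of the target.

Several questions remain. For a fixed precision such as eight bits, our results determine the size only up to a constant factor. The error term in Theorem~\ref{thm:size} is too large to give a useful constant at practical dimensions, and we do not know its true order. We also do not know the optimal depth at width $(1+o(1))d$, or the exchange rate when activations are rounded as well.

\appendix

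\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

We use the unique-neighbor argument for expander codes \citep{sipser} and a cascade of shrinking check matrices \citep{spielman,luby}. In our setting the equations must be solved over the integers, and the solution must stay ternary at every level of the cascade. We establish this first.

\begin{lemma}[Ternary solutions on small sets]\label{lem:expander}
There is an absolute $\alpha\in(0,1)$ such that, for every multiple $n$ of $100$, there is $H\in\{0,1\}^{(n/100)\times n}$ with at most seven ones per column and the following property. For every ternary $w\in\R^n$ and every set $B$ of at most $\alpha n$ columns, there is a ternary $y$ with $(H^\top y)_j=w_j$ for all $j\in B$.
\end{lemma}

\begin{proof}
Let each column choose seven rows independently and uniformly, with repetition allowed, and put ones there. Take $\alpha=(4\cdot500^2e^6)^{-1}$. The probability that some set of $s$ columns, with $1\le s\le\alpha n$, meets at most $5s$ rows is at most
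\begin{align}
\sum_{1\le s\le\alpha n}\binom ns\binom{n/100}{5s}\left(\frac{500s}{n}\right)^{7s}
\le\sum_{1\le s\le\alpha n}\left(\frac{500^2e^6s}{n}\right)^s\le\frac13.
\end{align}
Fix $H$ with no such set. We use induction on $s=|B|$, starting with $y=0$ for $s=0$. For $s\ge1$, the columns in $B$ meet more than $5s$ rows and contain at most $7s$ ones. Hence more than $2\cdot5s-7s=3s$ rows meet exactly one of these columns. Some $j\in B$ therefore has at least four such private rows, and at most three other rows.

Take a ternary solution for $B\setminus\{j\}$. Changing $y$ on the private rows of $j$ does not affect those equations. The other rows contribute at most $3$ in absolute value to equation $j$, so the private rows must supply an integer in $[-4,4]$. They can do so with ternary values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
We may assume that $n'=n''=n=100^{t_*}$ for an integer $t_*$. The general case follows by padding $T$ with zeros, deleting the added inputs and outputs, and multiplying $C_0$ by $100$.

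\emph{Passing to a linear network.} Take $C_0$ even and pair the neurons in each hidden layer. A pair, which we call a node, will hold $(\sigma(z),\sigma(-z))$ for a signal $z$. Give the connection between two nodes the effective weight $s\in\{-1,1\}$ if its four signs form $s\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Otherwise delete its edges and give it weight zero. For connections from inputs and to outputs, use the patterns $s(1,-1)^\top$ and $s(1,-1)$.

From now on we keep or delete whole connections. This amounts to pruning a linear network with $C_0n/2$ nodes per hidden layer, whose weights are independent and take each of the values $\pm1$ with probability at least $1/16$. The product along a path of two connections equals a prescribed sign with probability at least $1/128$. Among $u$ such paths with distinct middle nodes, the number $Y$ with that product satisfies
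\begin{align}\label{eq:binomial}
\Pr(Y<\mu)\le2^\mu\,\mathbb E\,2^{-Y}\le2^\mu e^{-u/256}.
\end{align}

\emph{The cascade.} Put $n_t=n/100^t$ for $0\le t\le t_*$. For $t\ge1$, let $H_t\in\{0,1\}^{n_t\times n_{t-1}}$ be given by Lemma~\ref{lem:expander}. Define $P_0=I$ and $P_t=H_tP_{t-1}$. The entries of $P_t$ are nonnegative integers, and its column sums are at most $7^t$. Its rows therefore have on average at most $700^t$ nonzero entries.

\emph{The first two layers compute all $P_tx$.} The matrices $P_t$ have at most $2n$ rows in total. Assign each row to a fixed node of the second hidden layer, and treat the rows in turn. Let the current row $i$ belong to $P_t$ and have $s_i$ nonzero entries. Take fresh nodes of the first hidden layer, one at a time, until each input in the support of the row has $7^t$ paths of product $+1$ through them to node $i$. From these nodes keep only the outgoing connections to $i$. For each input $j$, keep the incoming connections on exactly $(P_t)_{ij}$ of its positive paths, and delete the others. Node $i$ then holds $(P_tx)_i$.

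Imagine an infinite supply of nodes, and let $X_i$ be the number used for row $i$. The $X_i$ are independent, since each row inspects fresh nodes. Put $\lambda_i=7^t+\ln(1+s_i)$. By \eqref{eq:binomial} and a union bound, $\Pr(X_i>u)\le e^{\lambda_i-u/256}$ for integers $u\ge0$. Consequently,
\begin{align}
\mathbb E\,e^{X_i/512}\le1+\sum_{u\ge0}e^{(u+1)/512}\Pr(X_i>u)\le Ce^{\lambda_i}.
\end{align}
By concavity of the logarithm,
$\sum_i\lambda_i\le\sum_tn_t\bigl(7^t+\ln(1+700^t)\bigr)=O(n)$.
Markov's inequality gives $\Pr(\sum_iX_i>C_0n/2)\le e^{O(n)-C_0n/1024}\le e^{-n}$ for large $C_0$.

\emph{Few coordinates are unavailable.} Let $\kappa$ be a large absolute integer. Give each coordinate of $P_tx$ its own $\kappa50^t$ nodes in the third hidden layer, and keep only their incoming connections from that coordinate. This uses $\sum_t\kappa n2^{-t}\le2\kappa n$ nodes, which fit if $C_0\ge4\kappa$.

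Fix an output. Call a coordinate good if, through its own nodes, it has at least eight paths of product $+1$ and at least eight of product $-1$ to this output. By pruning only the connections into the output, a good coordinate can be given any integer coefficient in $[-8,8]$. Every coordinate can be given coefficient zero.

Let $B_t$ be the set of coordinates of $P_tx$ that are not good. For the fixed output, the coordinates are good independently, and by \eqref{eq:binomial} each fails with probability at most $2^9e^{-\kappa50^t/256}$. For large $\kappa$,
\begin{align}
\Pr(|B_t|>\alpha n_t)\le2^{n_t}\bigl(2^9e^{-\kappa50^t/256}\bigr)^{\alpha n_t}\le e^{-50^tn_t}\le e^{-n^{0.8}},
\end{align}
because $50^tn_t=n2^{-t}\ge n2^{-t_*}\ge n^{0.8}$. Over all outputs and levels, and including the first two layers, the failure probability is at most $n(t_*+1)e^{-n^{0.8}}+e^{-n}\le e^{-\sqrt n}$. None of these events depends on $T$. Assume that no failure occurs.

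\emph{Realizing $T$.} Fix an output, and let $w_0^\top$ be the corresponding row of $T$. For $t=0,\dots,t_*-1$, Lemma~\ref{lem:expander} gives a ternary $w_{t+1}$ such that
\begin{align}
f_t=w_t-H_{t+1}^\top w_{t+1}
\end{align}
vanishes on $B_t$. Put $f_{t_*}=w_{t_*}$, and note that $B_{t_*}$ is empty because $\alpha n_{t_*}<1$. All entries of the $f_t$ are integers in $[-8,8]$. We can therefore prune the connections into this output so that it computes
\begin{align}
\sum_{t=0}^{t_*}f_t^\top P_tx
=\sum_{t<t_*}\bigl(w_t^\top P_tx-w_{t+1}^\top P_{t+1}x\bigr)+w_{t_*}^\top P_{t_*}x=w_0^\top x.
\end{align}
Different outputs have disjoint incoming connections, so all rows of $T$ are realized at once.
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Weights can be read off from the hyperplanes along which a ReLU NN bends; see, for example, \citet{phuong}. To do this with bounded integers at any depth, we add four control neurons that let the input select a single layer to be nonlinear.

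\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $d'=d-4$. Let $\mathcal A$ be the set of $d'\times d'$ matrices with diagonal entries $1$ whose off-diagonal entries are even integers in $[-M,M]$ that sum to zero in each row. Any product $P$ of such matrices satisfies $P\one=\one$ and $P\equiv I\pmod2$. In particular, it is invertible.

There are $K=2\lfloor M/2\rfloor+1\ge M$ even integers in $[-M,M]$. The sum of $d'-1$ of them takes at most $d'K$ values. Zero is a most frequent value, since convolutions of symmetric unimodal sequences are symmetric and unimodal. Each row thus has at least $K^{d'-2}/d'$ choices, and
\begin{align}\label{eq:countA}
|\mathcal A|^\ell\ge\bigl(M^{d'-2}/d'\bigr)^{d'\ell}\ge M^{(1-C\log(d)/d)\,\ell d^2}.
\end{align}

Given $A_1,\dots,A_\ell\in\mathcal A$, let $F\in\cF(d,\ell,M)$ have as its $i$-th linear map
\begin{align}
(z,a,b,v,u)\mapsto\bigl(A_iz+(a+b-v)\one,\;a-b-u,\;b-a+u,\;a+b,\;u\bigr),
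\end{align}
where $z\in\R^{d'}$ and the other four coordinates are scalars. We show that $F$ determines all the $A_i$.

Fix $t\in\{1,\dots,\ell\}$ and use the input $(x,t-1,0,0,1)$. Put $\beta_0=0$ and $\beta_i=|t-i|$ for $i\ge1$. By induction, the four control coordinates after hidden layer $i$ are
\begin{align}
\bigl(\sigma(t-i-1),\;\sigma(i+1-t),\;\beta_i,\;1\bigr).
\end{align}
Write the other coordinates as $\zeta_i+\beta_i\one$, with $\zeta_0=x$. Since $A_i\one=\one$,
\begin{align}
\zeta_i=\sigma(A_i\zeta_{i-1}+\beta_i\one)-\beta_i\one\qquad(1\le i<\ell).
\end{align}
For $x$ near $0$, this gives $\zeta_i=A_i\zeta_{i-1}$ when $i\ne t$, because then $\beta_i\ge1$. It gives $\zeta_i=\sigma(A_i\zeta_{i-1})$ when $i=t$. With $P_t=A_t\cdots A_1$, the first $d'$ outputs near $x=0$ are therefore
\begin{align}
\begin{cases}
A_\ell\cdots A_{t+1}\,\sigma(P_tx)+\beta_\ell\one,&t<\ell,\\
P_\ell x,&t=\ell.
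\end{cases}
\end{align}
The second case determines $P_\ell$. In the first, both matrices are invertible, so the function fails to be differentiable exactly on the $d'$ hyperplanes orthogonal to the rows of $P_t$. Each hyperplane determines its row as the unique normal vector with coordinate sum one. The index of that row is the position of its only odd entry. Thus $F$ determines every $P_t$, and hence every $A_t=P_tP_{t-1}^{-1}$, where $P_0=I$.

The functions counted by \eqref{eq:countA} are therefore distinct. No two are proportional, because the last output equals $1$ on all the inputs above. Finally, for $t=\ell$ the function is affine of rank $d'$ in $x$ near $0$. Such a map cannot be a composition of piecewise linear maps that passes through a space of dimension less than $d'$. Hence every NN computing a nonzero multiple of $F$ has all $n_i\ge d-4$.
\end{proof}

\end{document}
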